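# How Small Can the Cohort Be? Precision and Limiting Population of the Kernel Optimal Sample Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Optimal Sample Average Treatment Effect (KOSATE) of Kallus and Santacatterina is the average effect on the unweighted cohort of $m$ units, out of $n$, for which Kernel Optimal Matching is most accurate. We ask how the choice of $m$ affects precision and which units are kept. First, for any kernel with integrable diagonal and any covariate distribution with some overlap, a cohort much larger than the log-determinant of the Gram matrix already attains the variance bound of overlap weighting on the whole sample. For polynomial and Gaussian kernels, polylogarithmically many units suffice. For Matérn kernels of Sobolev order $s$ in dimension $d$, the threshold is exactly $m\gg n^{d/(2s)}$, and we find the rate below it. Second, when $m$ is proportional to $n$ and the kernels are rich, KOSATE does not converge to propensity score trimming. It keeps units in proportion to their overlap, capped at one, and is strictly more precise than every trimmed population of the same size. The main tool is a deterministic theorem that matches a small unweighted subset of vectors to a slight reweighting of the whole set.

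## 1 Introduction

When treated and control units overlap poorly, it is common to change the estimand. Crump et al. (2009) trim the sample by the propensity score, which gives the Optimal Sample Average Treatment Effect (OSATE). They and Li et al. (2018) also weight it by overlap, which gives the Optimal Weighted Average Treatment Effect (OWATE). OSATE is a plain average over a list of units, while OWATE can be estimated more precisely.

Kallus and Santacatterina (2019) introduce kernel counterparts of both. They minimize the worst-case Conditional Mean Squared Error (CMSE) of Kernel Optimal Matching (KOM) jointly over the estimator and the target. Arbitrary target weights give the Kernel Optimal Weighted Average Treatment Effect (KOWATE). Equal weights on $m$ units give KOSATE. They take $m$ from the trimming rule and observe in plots that KOSATE resembles OSATE. Their consistency theorem requires strict positivity and, for KOSATE, that $m$ be proportional to $n$. It identifies neither the limiting variance nor the limiting population.

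In this paper, we ask how much precision is lost by requiring an unweighted cohort of exactly $m$ units. Over a wide range of sizes, nothing is lost. Table 1 gives the answer for Matérn kernels. Its last two rows hold for all rich kernels, with $n^{d/(2s)}$ replaced by a log-determinant, and they are upper bounds for the remaining kernels.

**Table 1.** Worst-case CMSE of KOSATE for Matérn kernels.

| Cohort size | $n\times$ CMSE | Limiting population |
|---|---|---|
| $\log n\ll m\ll n^{d/(2s)}$ | of order $n^{d/(2s)}/m$ | – |
| $m\asymp n^{d/(2s)}$ | bounded, strictly above the OWATE bound | – |
| $m\gg n^{d/(2s)}$, $m/n\to\rho<\rho^*$ | tends to the OWATE bound | overlap weights |
| $m/n\to\rho\in[\rho^*,\bar\rho)$ | tends to $\Sigma(\rho)$, strictly below trimming | capped overlap weights |

*Notes: $\rho^*$, $\bar\rho$ and $\Sigma$ are defined in Section 2.*

The general result cannot be obtained by compressing the overlap population to $m$ points. With a single binary covariate, a cohort mean is a multiple of $1/m$, so matching a prescribed mean to within $n^{-1/2}$ can require $\sqrt n$ units. We avoid this obstacle by letting the population move slightly toward the cohort.

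Section 2 sets out notation and assumptions. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. Related work and all proofs are in the Supplementary Material.

## 2 The Kernel Optimal Sample Average Treatment Effect

We observe $n$ independent copies of $(X,T,Y)$, where $X\sim P$, $T\in\{0,1\}$ and $Y=Y(T)$. Let $\phi_t(x)=\Pr(T=t\mid X=x)$. Let $g_t(x)$ and $\sigma_t^2(x)$ be the conditional mean and variance of $Y(t)$. We call $(X_{1:n},T_{1:n})$ the *design* and write $\mathbb P_n$ for an average over the $n$ units.

We scale all weights to sum to one. Thus $V$ is a probability vector on the sample, and $W\ge0$ sums to one within each treatment arm. Both are functions of the design. The estimand and its estimator are

$$\tau_V=\sum_iV_i\{g_1(X_i)-g_0(X_i)\},\qquad \hat\tau_W=\sum_i(2T_i-1)W_iY_i .$$

The estimand averages conditional effects, and the estimator may use all $n$ outcomes even when $V$ has small support.

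Fix $\lambda_0,\lambda_1>0$ and kernels $\mathcal K_0,\mathcal K_1$ with reproducing kernel Hilbert spaces (RKHS) $(\mathcal H_t,\|\cdot\|_t)$. The KOM criterion is

$$\mathfrak C(W,V)=\Delta_0^2+\Delta_1^2+\sum_i\lambda_{T_i}W_i^2,\qquad 
\Delta_t=\Big\|\sum_i\big(\mathbb 1[T_i=t]W_i-V_i\big)\mathcal K_t(X_i,\cdot)\Big\|_t .$$

We make three assumptions throughout.

**Assumption 2.1 (Ignorability).** $Y(t)$ is independent of $T$ given $X$.

**Assumption 2.2 (Some overlap).** $\bar\rho:=P(0<\phi_1<1)>0$.

**Assumption 2.3 (Integrable kernels).** Each $\mathcal K_t$ is measurable, $\mathcal H_t$ is separable, and $\mathbb E\,\mathcal K_t(X,X)<\infty$.

When $\sigma_t^2\equiv\lambda_t$, the criterion is the largest CMSE of $\hat\tau_W$ over $\|g_0\|_0^2+\|g_1\|_1^2\le1$ (Kallus and Santacatterina, 2019, Section 3.2). KOSATE solves

$$R_n(m)=\min_{|S|=m}\ \min_W\ \mathfrak C(W,\mathbb 1_S/m),\tag{2.1}$$

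where $m=m_n$ is deterministic. We call $S$ the *cohort*. KOWATE minimizes instead over all probability vectors $V$.

We next define the quantities that appear in the limit. Let

$$h=\frac{\phi_0\phi_1}{\lambda_1\phi_0+\lambda_0\phi_1}.$$

For a population with density $u$ relative to $P$, the variance bound of Crump et al. (2009) is $\mathbb E[u^2/h]$ when $\sigma_t^2\equiv\lambda_t$. We use the conventions $0/0=0$ and $1/0=\infty$. For $0\le\rho<\bar\rho$, put

$$v_\rho=\min(c_\rho h,\,1/\rho),\qquad \Sigma(\rho)=\mathbb E[v_\rho^2/h],$$

where $c_\rho$ is the unique constant for which $\mathbb Ev_\rho=1$. The cap is inactive when $\rho\le\rho^*:=\mathbb Eh/\operatorname{ess\,sup}h$. In that range $v_\rho$ is the overlap weight and $\Sigma(\rho)=\Sigma(0)=1/\mathbb Eh$ is the OWATE bound.

**Lemma 2.1.** *Among densities $u\le1/\rho$, the unique minimizer of $\mathbb E[u^2/h]$ is $v_\rho$. In particular, if $P(A)=\rho\in(0,\bar\rho)$, the variance bound $\mathbb E[\mathbb 1_A/h]/\rho^2$ of the population trimmed to $A$ strictly exceeds $\Sigma(\rho)$.*

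## 3 Precision of KOSATE across cohort sizes

We start with a deterministic result on vectors (Section 3.1) and use it to bound the worst-case CMSE (Section 3.2). We then identify the selected population (Section 3.3) and show that the size condition is sharp (Section 3.4).

### 3.1 Matching a cohort to a nearby population

**Theorem 3.1.** *Let $z_1,\dots,z_N$ be vectors in a Hilbert space, with Gram matrix $K$, and let $\Gamma=1+\log\det(I+K)$. For every integer $m$ with $100\Gamma\le m\le N$, there are a set $S$ of exactly $m$ indices and a probability vector $u$ such that*

$$\max_iu_i\le\frac{1+6\sqrt{\Gamma/m}}{N},\qquad 
\Big\|\frac1m\sum_{i\in S}z_i-\sum_iu_iz_i\Big\|^2\le\frac{10\,\Gamma}{mN}.$$

When $m\gg\Gamma$, the vector $u$ arises from the uniform distribution by removing a vanishing fraction of its mass and renormalizing. The cohort matches it to within $o(N^{-1/2})$. Nothing is assumed about the arrangement of the vectors, so discrete, continuous and mixed covariates are all covered.

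### 3.2 Bounding the worst-case CMSE

Let $K_t$ be the Gram matrix of $\mathcal K_t$ on the sample, and define the observable quantity

$$\Gamma_n=1+\log\det(I+K_0+K_1).$$

It is always $o_p(n)$, by (7.3) below. It is $O_p(\log n)$ for polynomial kernels. For Gaussian kernels on a bounded subset of $\mathbb R^d$, it is $O((\log n)^{d+1})$ (Srinivas et al., 2010, Theorem 5).

**Theorem 3.2.** *If $m/n\to\rho\in[0,\bar\rho)$ and $\Gamma_n/m\to_p0$, then*

$$nR_n(m)\le\Sigma(\rho)+o_p(1).$$

This includes the polynomial kernels that Kallus and Santacatterina recommend. With them, any cohort size $\log n\ll m\ll n$ attains the OWATE bound or does better. The mean square of the target weights $nV_i$ is then $n/m\to\infty$, and the propensity score may equal 0 or 1 on part of the population.

### 3.3 Which units does KOSATE keep?

To identify the limit, we need kernels that distinguish populations.

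**Assumption 3.1 (Rich kernels).** $\mathbb R+(\mathcal H_0\cap\mathcal H_1)$ is dense in $L^2(P)$.

This holds for every $P$ on $\mathbb R^d$ and every pair of Gaussian or Matérn kernels, because the intersection contains the RKHS of a sufficiently wide Gaussian kernel.

**Theorem 3.3.** *Suppose that Assumption 3.1 and the conditions of Theorem 3.2 hold, and let $(W,V)$ solve (2.1).*

*(a) $nR_n(m)\to_p\Sigma(\rho)$ and $n(\Delta_0^2+\Delta_1^2)\to_p0$.*

*(b) $\frac1n\sum_i\{nW_i-v_\rho(X_i)/\phi_{T_i}(X_i)\}^2\to_p0$.*

*(c) $\sum_iV_if(X_i)\to_p\mathbb E[v_\rho f]$ for every $f\in\mathbb R+\mathcal H_1$. If $\rho>0$, this holds for every $f\in L^1(P)$.*

*(d) If $g_t\in\mathbb R+\mathcal H_t$ and $\sigma_t^2$ is bounded for $t=0,1$, then*

$$\sqrt n(\hat\tau_W-\tau_V)\Rightarrow \mathcal N\Big(0,\ \sum_t\mathbb E[v_\rho^2\sigma_t^2/\phi_t]\Big).$$

*The same conclusions hold for KOWATE and its optimal value, with $\rho=0$.*

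For $\rho>0$, part (c) says that the limiting share of units kept at covariate value $x$ is

$$\min\{1,\ \rho\,c_\rho h(x)\}.$$

This share is positive wherever there is any overlap. KOSATE therefore thins regions of poor overlap, whereas OSATE removes them. By Lemma 2.1, thinning is strictly more precise.

### 3.4 The smallest efficient cohort

**Assumption 3.2 (Matérn kernels).** $P$ has a bounded density on $[0,1]^d$. Both $\mathcal H_t$ equal the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, up to equivalence of norms.

**Theorem 3.4.** *Suppose that Assumption 3.2 holds, and let $D_n=n^{d/(2s)}$.*

*(a) For each $A<\infty$ there is $a_A>0$ such that, with probability tending to one,*

$$nR_n(m)\ge\Sigma(0)+a_AD_n/m\qquad\text{for all }m\le AD_n .$$

*(b) If $m=o(n)$, then $nR_n(m)\to_p\Sigma(0)$ if and only if $m/D_n\to\infty$.*

*(c) If $\log n\ll m\ll n$, then $R_n(m)$ is of exact order $1/n+D_n/(nm)$ in probability.*

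*(d) Suppose that the outcome errors in arm $t$ are $\mathcal N(0,\lambda_t)$. There is $a>0$ such that, with probability tending to one, every cohort $S$ and every estimator $\hat\tau$ satisfy*

$$\sup_{\|g_0\|_0^2+\|g_1\|_1^2\le1}\mathbb E\big[(\hat\tau-\tau_{\mathbb 1_S/|S|})^2\mid X_{1:n},T_{1:n}\big]\ge\frac{aD_n}{n|S|}.$$

By part (d), no estimator, linear or not, is uniformly root-$n$ consistent for a cohort of size $o(D_n)$ chosen from the design.

## 4 Illustration

Let $\phi_1(X)$ be uniform on $(0,1)$ and let $\lambda_0=\lambda_1=1$. Then $\Sigma(0)=6$ and $\rho^*=2/3$. For larger $\rho$, KOSATE with rich kernels keeps asymptotically all units with propensity score in $[\alpha,1-\alpha]$ and thins the rest. Direct integration gives

$$1-\rho=\frac{\alpha(3-4\alpha)}{3(1-\alpha)},\qquad 
\rho^2\Sigma(\rho)=2\log\frac{1-\alpha}{\alpha}+\frac{3-2\alpha}{3(1-\alpha)^2}.$$

The best trimmed population of mass $\rho$ has variance bound $2\rho^{-2}\log\frac{1+\rho}{1-\rho}$.

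**Table 2.** Limiting variances, computed from the formulas above.

| Share kept, $\rho$ | 0.1 | 0.5 | 2/3 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Best trimming | 40.13 | 8.79 | 7.24 | 6.87 | 7.27 |
| KOSATE | 6 | 6 | 6 | 6.13 | 6.75 |

The usual rule of trimming to $[0.1,0.9]$ corresponds to $\rho=0.8$. Its variance exceeds the OWATE bound by 14%. An unweighted KOSATE cohort of the same size exceeds it by 2%.

## 5 Conclusion

An unweighted target costs nothing asymptotically for sizes well above $\Gamma_n$ and below $\rho^*n$. Larger cohorts follow capped overlap weights and remain more precise than trimming.

The results treat the kernels and penalties as fixed, so they do not cover tuning on the outcomes. They describe the optimum of the integer program (2.1) and give no fast algorithm for it. We prove that the size condition is necessary only for Matérn kernels. For polynomial kernels we prove only the upper bound, and the limiting population may differ from $v_\rho$.

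## References

Alweiss, R., S. Lovett, K. Wu, and J. Zhang (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 795–815.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 319–325.

Chen, R., J. D. Huling, G. Chen, and M. Yu (2021). Robust sample weighting to facilitate individualized treatment rule learning for a target population. arXiv:2105.00581.

Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96, 187–199.

de Chaisemartin, C. (2021). Trading-off bias and variance in stratified experiments and in matching studies, under a boundedness condition on the magnitude of the treatment effect. arXiv:2105.08766.

Deville, J.-C. and C.-E. Särndal (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

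Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34, 441–463.

Dwivedi, R. and L. Mackey (2024). Kernel thinning. *Journal of Machine Learning Research* 25.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Kallus, N. and M. Santacatterina (2019). Optimal estimation of generalized average treatment effects using Kernel Optimal Matching. arXiv:1908.04748.

Li, F., K. L. Morgan, and A. M. Zaslavsky (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* 113, 390–400.

Li, L., R. Dwivedi, and L. Mackey (2024). Debiased distribution compression. *ICML*. arXiv:2404.12290.

Mao, H., L. Li, and T. Greene (2019). Propensity score weighting analysis and treatment effect discovery. *Statistical Methods in Medical Research* 28, 2439–2454.

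Poirier, A. and T. Słoczyński (2024). Quantifying the internal validity of weighted estimands. arXiv:2404.14603.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.

Tarr, A. and K. Imai (2021). Estimating average treatment effects with support vector machines. arXiv:2102.11926.

Wang, Y. and J. R. Zubizarreta (2019). Large sample properties of matching for balance. arXiv:1905.11386.

---

# SUPPLEMENTARY MATERIAL

## 6 Related work

The closest statistical result is that of Chen et al. (2021). Under strict positivity and with one bounded universal kernel, they show that balancing the treated against the controls yields overlap weights in the limit. When both arms share a kernel and a penalty, KOWATE essentially reduces to their program. The KOWATE case of Theorem 3.3(b) is therefore an extension of their finding. They do not consider unweighted targets. Tarr and Imai (2021) connect kernel balancing with subset selection through support vector machines. Wang and Zubizarreta (2019) prove efficiency of integer-programming matching for a fixed estimand. We know of no earlier limit theory for (2.1).

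Poirier and Słoczyński (2024) show that a weighted estimand represents a latent subpopulation whose largest possible mass is the reciprocal of the largest normalized weight. Our $\rho^*$ is their measure applied to overlap weights. Capped weights of similar shape appear as the trapezoidal weights of Mao et al. (2019) and in the minimax analysis of de Chaisemartin (2021). Lemma 2.1 is elementary. Our contribution is that KOSATE attains this optimum, and the range of sizes over which it does so.

Distribution compression approximates a fixed target. For smooth kernels, Dwivedi and Mackey (2024) and Li et al. (2024) reach error $n^{-1/2}$, up to logarithms, with $\sqrt n$ equally weighted points. Li et al. also do so with polylogarithmically many unequally weighted points. Theorem 3.1 has equal weights, no repetitions and size governed by the log-determinant, in exchange for a small change of target. Li et al. further show that nonnegative reweighting can give discrepancy $o(n^{-1/2})$, and Step 3 of Section 7.3 is a version of that fact.

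Several proof devices are borrowed. Pigeonholing subset sums comes from partial coloring (Beck, 1981). Deleting popular elements until a set family is well spread is the reduction used by Alweiss et al. (2021). The weight correction in Section 7.3 is linear calibration (Deville and Särndal, 1992). Hirshberg and Wager (2021) use duality to identify limits of minimax weights for fixed estimands.

## 7 Omitted proofs

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$ or $m$. We abbreviate "with probability tending to one" as "w.h.p."

### 7.1 Proof of Lemma 2.1

The map $c\mapsto\mathbb E\min(ch,1/\rho)$ is continuous, starts at zero, and is strictly increasing while below its supremum $\bar\rho/\rho>1$. Hence $c=c_\rho$ exists and is unique.

Put $G=\min\{c,1/(\rho h)\}$. Then

$$v_\rho=hG,\qquad \Sigma(\rho)=\mathbb E[hG^2]=\mathbb E[v_\rho G],\qquad v_\rho=1/\rho\ \text{ on }\{G<c\}.\tag{7.1}$$

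Let $u\le1/\rho$ be a density with $\mathbb E[u^2/h]<\infty$. Since $(u-v_\rho)(G-c)\ge0$, we have $\mathbb E[uG]\ge\Sigma(\rho)$. Therefore

$$\mathbb E[u^2/h]=\mathbb E[(u-v_\rho)^2/h]+2\mathbb E[uG]-\mathbb E[hG^2]\ge\mathbb E[(u-v_\rho)^2/h]+\Sigma(\rho).$$

Finally, $v_\rho$ is positive on a set of mass $\bar\rho>\rho$, so it differs from $\mathbb 1_A/\rho$. ∎

### 7.2 Proof of Theorem 3.1

Let $\delta=\sqrt{\Gamma/m}\le1/10$, and note that $\delta^2m\ge1$. If $N<(1+3\delta)m$, any $m$-set $S$ works with $u=\mathbb 1_S/m$. Otherwise put

$$a=\lfloor N/2\rfloor,\qquad M=\lceil m/2\rceil+\lceil\delta m\rceil,\qquad p=M/a .$$

Then $2M\le m(1+2\delta+3\delta^2)\le N$ and $2a\ge N(1-\delta^2)$. Hence $M\le a$ and

$$p\le(1+2.5\delta)\,m/N.\tag{7.2}$$

Fix two disjoint index sets $U$ and $U'$ of size $a$. We work in the span of the $z_i$.

*Step 1: many subsets have nearly the same sum.* Let $Z$ be the sum of the $z_i$ over a uniformly random $M$-subset of $U$. With $\bar z$ the mean over $U$, its covariance is

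$$\Omega=\frac{M(a-M)}{a(a-1)}\sum_{i\in U}(z_i-\bar z)(z_i-\bar z)^\top\preceq p\sum_{i=1}^Nz_iz_i^\top .$$

Thus $\log\det(I+\Omega/p)\le\Gamma-1$. Let $\zeta\sim\mathcal N(\mathbb EZ,\Omega)$ be independent of $Z$. Gaussian integration, Jensen's inequality and $x/(1+x)\le\log(1+x)$ give

$$\begin{aligned}
\mathbb E\,e^{-\|Z-\zeta\|^2/(2p)}
&=\det(I+\Omega/p)^{-1/2}\ \mathbb E\,e^{-\frac12(Z-\mathbb EZ)^\top(\Omega+pI)^{-1}(Z-\mathbb EZ)}\\
&\ge\det(I+\Omega/p)^{-1/2}\,e^{-\frac12\operatorname{tr}\,\Omega(\Omega+pI)^{-1}}\ \ge\ e^{1-\Gamma}.
\end{aligned}$$

Fix a value of $\zeta$ at which the expectation over $Z$ is at least $e^{1-\Gamma}$, and let $r^2=2p\Gamma$. Then

$$\Pr(\|Z-\zeta\|\le r)\ge e^{1-\Gamma}-e^{-\Gamma}\ge e^{-\Gamma}.$$

So there is a family $\mathcal F_M$, comprising a fraction at least $e^{-\Gamma}$ of the $M$-subsets of $U_M:=U$, whose sums lie in one ball of radius $r$.

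*Step 2: delete popular elements.* For $k=M,\dots,1$, suppose that $\mathcal F_k$ is a nonempty family of $k$-subsets of $U_k$, where $|U_k|=a-M+k$. Let $\pi_k(i)$ be the fraction of its members that contain $i$, and let $i_k$ maximize $\pi_k$. Define

$$\theta_k=\pi_k(i_k)\,|U_k|/k,\qquad U_{k-1}=U_k\setminus\{i_k\},\qquad \mathcal F_{k-1}=\{F\setminus\{i_k\}: i_k\in F\in\mathcal F_k\}.$$

Since $\sum_i\pi_k(i)=k$, we have $\theta_k\ge1$. Passing from $k$ to $k-1$ multiplies the density $|\mathcal F_k|/\binom{|U_k|}{k}$ by exactly $\theta_k$, and densities never exceed one. Also $k/|U_k|\le M/a$. It follows that

$$\sum_{k=1}^M\log\theta_k\le\Gamma,\qquad \max_i\pi_k(i)\le\theta_k\,p .$$

Each deletion subtracts the same vector from every surviving sum. The sums over members of $\mathcal F_k$ therefore still lie in a ball of radius $r$. Their mean is $\sum_i\pi_k(i)z_i$, and their mean squared distance from it is at most $r^2$. Hence some $S_k\in\mathcal F_k$ satisfies

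$$\Big\|\sum_{i\in S_k}z_i-\sum_i\pi_k(i)z_i\Big\|\le r .$$

*Step 3: obtain size exactly $m$.* Repeat Steps 1 and 2 on $U'$ to get $\theta'_k,\pi'_k,S'_k$. There are more than $\delta m$ integers $k\in[\lceil m/2\rceil,M]$. Each has $1\le m-k\le M$, because $m\ge100$. For at least one of them,

$$\log\theta_k+\log\theta'_{m-k}\le\frac{2\Gamma}{\delta m}=2\delta .$$

Take $S=S_k\cup S'_{m-k}$ and $u=(\pi_k+\pi'_{m-k})/m$. The two summands of $u$ have disjoint supports, so (7.2) gives

$$N\max_iu_i\le e^{2\delta}(1+2.5\delta)\le1+6\delta .$$

The squared error is at most $4r^2/m^2=8p\Gamma/m^2\le10\Gamma/(mN)$. ∎

### 7.3 Proof of Theorem 3.2

Let $z_i=(\mathcal K_0(X_i,\cdot),\mathcal K_1(X_i,\cdot))\in\mathcal H_0\oplus\mathcal H_1$. These vectors have Gram matrix $K_0+K_1$. For a measurable set $B$, let $\Gamma_n(B)\le\Gamma_n$ be the quantity $\Gamma$ computed from the units with $X_i\in B$.

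We record a bound for later use. Let $\mu_j(B)$ be the eigenvalues of $\mathbb E[\mathbb 1_B(X_1)z_1\otimes z_1]$. Hadamard's inequality in an eigenbasis of this operator, followed by Jensen's inequality, gives

$$\mathbb E\,\Gamma_n(B)\le1+\sum_j\log\{1+n\mu_j(B)\}.\tag{7.3}$$

The eigenvalues are summable, so $\mathbb E\Gamma_n=o(n)$ by dominated convergence.

*Step 1: reduce to a simple target.* For small $\eta>0$ and $\rho'\in(\rho,\bar\rho)$, let

$$v=\min\{c'\eta\lfloor h/\eta\rfloor,\ 1/\rho'\},$$

with $c'$ chosen so that $\mathbb Ev=1$. As $\eta\downarrow0$ and $\rho'\downarrow\rho$, the strict monotonicity in Section 7.1 gives $c'\to c_\rho$. Since $v^2/h\le c'^2h$, dominated convergence gives $\mathbb E[v^2/h]\to\Sigma(\rho)$.

It therefore suffices to prove $nR_n(m)\le\mathbb E[v^2/h]+o_p(1)$ for a fixed such $v$. This $v$ takes finitely many values and satisfies $\rho\max v<1$. On $\{v>0\}$ we have $\phi_t\ge\lambda_th\ge\lambda_t\eta$.

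*Step 2: choose the cohort from the covariates alone.* Let $B_j=\{v=a_j\}$, $a_j>0$, be the level sets of positive probability, and let $N_j$ be the number of units in $B_j$. Choose integers $m_j$ with sum $m$ and $m_j/m\to a_jP(B_j)$. Then $m_j/N_j\to_p\rho a_j<1$ and $\Gamma_n(B_j)/m_j\to_p0$.

W.h.p., Theorem 3.1 applies within every $B_j$. Let $S$ be the union of the resulting sets. Put $q_i=n(m_j/m)u_i$ for $X_i\in B_j$, where $u$ is the probability vector obtained in $B_j$, and put $q_i=0$ elsewhere. Then $|S|=m$, $\mathbb P_nq=1$, and

$$0\le q_i\le(1+o_p(1))\,v(X_i)\ \text{ uniformly in }i,\qquad 
\Big\|\frac1m\sum_{i\in S}z_i-\mathbb P_n[qz]\Big\|=o_p(n^{-1/2}).\tag{7.4}$$

Both $S$ and $q$ depend only on $X_{1:n}$. Moreover,

$$\mathbb P_n|q-v|=2\mathbb P_n(q-v)_++\mathbb P_nv-1\to_p0 .$$

Since $q-v$ is uniformly bounded w.h.p., truncating $F$ shows that

$$\mathbb P_n[\,|q-v|\,|F|\,]\to_p0\qquad\text{for every }F\in L^1(P).\tag{7.5}$$

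*Step 3: balance each arm to $q$.* Fix $t$. Write $\Phi(x)=\mathcal K_t(x,\cdot)$ and $\mu=\mathbb E[v\Phi]$. Let $(\nu_j,e_j)$ be the eigenpairs with $\nu_j>0$ of the trace-class operator $\mathbb E[v(\Phi-\mu)\otimes(\Phi-\mu)]$. Fix a finite $k$, no larger than their number, and define

$$\psi_0=1,\qquad \psi_j=\nu_j^{-1/2}\langle\Phi-\mu,e_j\rangle,\qquad \Phi_\perp=\Phi-\mu-\sum_{j=1}^k\nu_j^{1/2}\psi_je_j .$$

For $\psi=(\psi_0,\dots,\psi_k)^\top$ we have

$$\mathbb E[v\psi\psi^\top]=I,\qquad \mathbb E[v\Phi_\perp\psi^\top]=0,\qquad \mathbb E[v\|\Phi_\perp\|^2]=\sum_{j>k}\nu_j .$$

Let $\omega_i=\mathbb 1[T_i=t]\,q_i/\phi_t(X_i)$. Given $X_{1:n}$, the variables $\omega_i-q_i$ are independent and centered. W.h.p. their variances are at most $Cv(X_i)$, where $C$ does not depend on $k$. Hence $\mathbb P_n[(\omega-q)\psi]=O_p(n^{-1/2})$, and

$$n\,\mathbb E\big[\|\mathbb P_n[(\omega-q)\Phi_\perp]\|^2\mid X_{1:n}\big]\le C\sum_{j>k}\nu_j+o_p(1).\tag{7.6}$$

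By (7.5) and the law of large numbers, $\mathbb P_n[\omega\psi\psi^\top]\to_pI$ and $\mathbb P_n[\omega\Phi_\perp\psi^\top]\to_p0$. For units in arm $t$, set

$$W_i=\frac{\omega_i}{n}\{1-\beta^\top\psi(X_i)\},\qquad 
\beta=\mathbb P_n[\omega\psi\psi^\top]^{-1}\,\mathbb P_n[(\omega-q)\psi]=O_p(n^{-1/2}).$$

Since $\psi$ is square integrable, $\max_i\|\psi(X_i)\|=o_p(\sqrt n)$. Thus $nW_i=(1+o_p(1))\omega_i$ uniformly in $i$, and the weights are nonnegative w.h.p. By construction, $\sum_{T_i=t}W_i\psi(X_i)=\mathbb P_n[q\psi]$. In particular, the weights sum to one, and

$$\sum_{T_i=t}W_i\Phi(X_i)-\mathbb P_n[q\Phi]=\mathbb P_n[(\omega-q)\Phi_\perp]-\mathbb P_n[\omega\Phi_\perp\psi^\top]\beta .$$

The last term is $o_p(n^{-1/2})$. With $V=\mathbb 1_S/m$, equations (7.4) and (7.6) and Markov's inequality give, for every $\epsilon>0$,

$$\limsup_n\Pr(n\Delta_t^2>\epsilon)\le\frac C\epsilon\sum_{j>k}\nu_j .\tag{7.7}$$

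Carry out this construction in both arms. By (7.5) and the law of large numbers,

$$n\sum_i\lambda_{T_i}W_i^2\to_p\sum_t\lambda_t\mathbb E[v^2/\phi_t]=\mathbb E[v^2/h].$$

For every $k$, we have $R_n(m)\le\mathfrak C(W,V)$ w.h.p. The right side of (7.7) can be made arbitrarily small by the choice of $k$, which proves the claim. ∎

### 7.4 Proof of Theorem 3.3

Write $V(f)=\sum_iV_if(X_i)$, $W^t(f)=\sum_{T_i=t}W_if(X_i)$ and $\mathbb 1_t=\mathbb 1[T=t]$. Let $\xi_t$ be a constant plus a function $f_t\in\mathcal H_t$. Both sets of weights sum to one, so

$$n\Delta_t^2\ge2V(\xi_t)-2W^t(\xi_t)-\|f_t\|_t^2/n .$$

Completing the square gives

$$n\lambda_t\sum_{T_i=t}W_i^2=\lambda_t\mathbb P_n[\mathbb 1_t(nW-\xi_t/\lambda_t)^2]+2W^t(\xi_t)-\mathbb P_n[\mathbb 1_t\xi_t^2]/\lambda_t .$$

Adding these over $t$ yields the deterministic inequality

$$n\,\mathfrak C(W,V)\ge L(V,\xi)+\sum_t\lambda_t\mathbb P_n[\mathbb 1_t(nW-\xi_t/\lambda_t)^2],\tag{7.8}$$

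where

$$L(V,\xi)=\sum_t\Big\{2V(\xi_t)-\frac{\mathbb P_n[\mathbb 1_t\xi_t^2]}{\lambda_t}-\frac{\|f_t\|_t^2}{n}\Big\}.$$

With $c$ and $G$ as in (7.1), define the bounded functions

$$\xi_t^*=\frac{\lambda_t\phi_{1-t}}{\lambda_1\phi_0+\lambda_0\phi_1}\,G .$$

They satisfy

$$\xi_0^*+\xi_1^*=G,\qquad \phi_t\xi_t^*/\lambda_t=v_\rho,\qquad \sum_t\mathbb E[\phi_t\xi_t^{*2}]/\lambda_t=\Sigma(\rho).$$

We claim that, for each $\epsilon>0$, there are fixed $\xi_t\in\mathbb R+\mathcal H_t$ with $\|\xi_t-\xi_t^*\|_{L^2(P)}\le\epsilon$ such that, w.h.p.,

$$L(V,\xi)\ge\Sigma(\rho)-\epsilon\qquad\text{for all feasible }V.\tag{7.9}$$

Suppose first that $\rho=0$, so that $G\equiv c=\Sigma(0)$. Choose $\xi_1\in\mathbb R+(\mathcal H_0\cap\mathcal H_1)$ sufficiently close to $\xi_1^*$, and put $\xi_0=c-\xi_1$. Then $V(\xi_0+\xi_1)=c$. The law of large numbers gives (7.9), in fact for all probability vectors $V$.

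Suppose next that $\rho>0$. Since $V_i\le1/m$ and $G\le c$, equation (7.1) gives

$$V(G)\ge c-\frac nm\mathbb P_n(c-G)\to_p c-\mathbb E[v_\rho(c-G)]=\Sigma(\rho).$$

Also $|V(\xi_0+\xi_1-G)|\le(n/m)\,\mathbb P_n|\xi_0+\xi_1-G|$. Sufficiently close approximations $\xi_t$ therefore satisfy (7.9).

*Parts (a) and (b).* Combining (7.8), (7.9) and Theorem 3.2 gives $nR_n(m)\to_p\Sigma(\rho)$. It also shows that the last sum in (7.8) is at most $\epsilon+o_p(1)$ at the optimum. The triangle inequality and $\epsilon\downarrow0$ then give (b), since $\phi_T(X)>0$ almost surely. Part (b) implies $n\sum_i\lambda_{T_i}W_i^2\to_p\Sigma(\rho)$. Hence $n(\Delta_0^2+\Delta_1^2)\to_p0$.

*Part (c).* For $f\in\mathbb R+\mathcal H_1$, part (a) gives $V(f)-W^1(f)\to_p0$, and part (b) gives $W^1(f)\to_p\mathbb E[v_\rho f]$. If $\rho>0$, the bound $|V(f)|\le(n/m)\mathbb P_n|f|$ extends this to $L^1(P)$ by density.

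*Part (d).* Let $\varepsilon_i=Y_i-g_{T_i}(X_i)$. By (a), the conditional bias is $o_p(n^{-1/2})$. Given the design, the $\varepsilon_i$ are independent and centered, with bounded variances. Part (b) therefore yields

$$\sqrt n(\hat\tau_W-\tau_V)=\frac1{\sqrt n}\sum_i(2T_i-1)\frac{v_\rho(X_i)}{\phi_{T_i}(X_i)}\varepsilon_i+o_p(1),$$

and the central limit theorem applies.

*KOWATE.* Its optimal value is at most $R_n(m)$ for $m=\lceil\sqrt{n\,\mathbb E\Gamma_n}\rceil$. This sequence satisfies the conditions of Theorem 3.2 with $\rho=0$. Since (7.9) then holds for every probability vector, the same arguments apply. ∎

### 7.5 Proof of Theorem 3.4

Assumption 3.2 implies Assumption 3.1 and boundedness of the kernels. We first establish two estimates.

*A log-determinant bound.* Let $B$ lie in a cube $Q$ of side $r\le1$, and divide $Q$ into $k^d$ equal subcubes. We use the Bramble–Hilbert lemma, which also holds for fractional $s$ (Dupont and Scott, 1980). It implies that, if $f$ is $L^2$-orthogonal on each subcube to the polynomials of degree less than $s$, then

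$$\int_Qf^2\le C(r/k)^{2s}\|f\|_{H^s}^2 .$$

Requiring this orthogonality of $f=f_0+f_1$ imposes $J_0k^d$ linear constraints on $(f_0,f_1)$, where $J_0$ depends only on $s$ and $d$. The density of $P$ is bounded, so the min–max principle gives $\mu_j(B)\le Cr^{2s}j^{-2s/d}$ for $j>J_0$. By (7.3),

$$\mathbb E\,\Gamma_n(B)\le C\log n+r^dD_n\int_0^\infty\log(1+Cx^{-2s/d})\,dx\le C(\log n+r^dD_n).\tag{7.10}$$

In particular, $\Gamma_n=O_p(D_n)$.

*A function concentrated near the cohort.* Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Fix $\theta\in(0,1]$ and let $\ell=\theta n^{-1/(2s)}$. For a cohort $S$ of size $m$, let $b$ be the sum of those functions $\chi(\cdot/\ell-j)$, $j\in\mathbb Z^d$, that are nonzero at some $X_i$ with $i\in S$.

The sum has at most $2^dm$ terms, $0\le b\le1$, and $b(X_i)=1$ for $i\in S$. The supports have bounded overlap, so $\|b\|_{H^k}^2\le Cm\ell^{d-2k}$ for each integer $k\ge0$. By interpolation, the same bound holds for $k=s$.

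Since $n\ell^d$ grows polynomially, Chernoff's inequality and a union bound show that, w.h.p., every cube $\ell(j+(-1,1)^d)$ contains at most $Cn\ell^d$ sample points. On this event, simultaneously for all cohorts,

$$\mathbb P_nb^2\le C\theta^d\,\frac m{D_n},\qquad \frac{\|b\|_1^2}{n}\le C\theta^{d-2s}\,\frac m{D_n}.\tag{7.11}$$

Here $\|\cdot\|_1$ is the norm of $\mathcal H_1$, and $C$ does not depend on $\theta$.

*Part (a).* Take $\xi$ from (7.9) with $\rho=0$ and $\epsilon\le c/2$. Then $\mathbb P_n\xi_1^2\le4c^2$ w.h.p. Since (7.8) is deterministic, we may replace $\xi_1$ by $\xi_1+\alpha b$, with $\alpha>0$. For $V=\mathbb 1_S/m$, this changes $L$ by

$$2\alpha\Big\{1-\frac{\mathbb P_n[\mathbb 1_1\xi_1b]}{\lambda_1}-\frac{\langle f_1,b\rangle_1}{n}\Big\}-\alpha^2\Big\{\frac{\mathbb P_n[\mathbb 1_1b^2]}{\lambda_1}+\frac{\|b\|_1^2}{n}\Big\}.$$

Let $m\le AD_n$. By Cauchy–Schwarz and (7.11), we can choose $\theta$, depending on $A$ but not on $\epsilon$, so that $|\mathbb P_n[\mathbb 1_1\xi_1b]|/\lambda_1\le1/4$. Also $|\langle f_1,b\rangle_1|/n=O(n^{-1/2})$, uniformly in $S$.

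The change in $L$ is thus eventually at least $\alpha-\alpha^2C_Am/D_n$, where $C_A$ does not depend on $\epsilon$. Its maximum over $\alpha$ is $D_n/(4C_Am)$. Taking $\epsilon\le1/(8AC_A)$ proves (a) with $a_A=1/(8C_A)$.

*Part (b).* Sufficiency follows from (7.10) and Theorem 3.3. Necessity follows from (a), applied along a subsequence on which $m/D_n$ is bounded.

*Part (c).* By passing to subsequences and using (b), we may assume that $m\le AD_n$. Part (a) then gives the lower bound.

For the upper bound, fix $\epsilon\in(0,1/A)$ and let $r=1/\lceil(D_n/(\epsilon m))^{1/d}\rceil$. Then $2^{-d}\epsilon m\le r^dD_n\le\epsilon m$. Fix $\eta>0$ with $p_0=P(h\ge\eta)>0$. Among the $r^{-d}$ grid cubes of side $r$, there is a cube $Q$ for which $B=Q\cap\{h\ge\eta\}$ has probability at least $p_0r^d$. W.h.p., the number of units in $B$ satisfies

$$N_B\ge2^{-d-1}p_0\,\epsilon\,nm/D_n\ge m .$$

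By (7.10), Markov's inequality and $m\gg\log n$, we have $100\Gamma_n(B)\le m$ with probability at least $1-C\epsilon-o(1)$. On these events, Theorem 3.1 supplies an $m$-cohort and a probability vector $u\le2/N_B$ on the units in $B$, with squared discrepancy at most $1/N_B$. Both depend only on $X_{1:n}$.

In arm $t$, let $\omega_i=\mathbb 1[T_i=t]u_i/\phi_t(X_i)$. Then $\sum_i\omega_i^2\le C/N_B$. Given $X_{1:n}$, both $\sum_i\omega_i-1$ and $\sum_i(\omega_i-u_i)\mathcal K_t(X_i,\cdot)$ have second moment at most $C/N_B$. Normalizing $\omega$ in each arm therefore gives, on the same events,

$$\mathfrak C=O_p(1/N_B)=O_p\{D_n/(\epsilon nm)\}.$$

Since $\epsilon$ is arbitrary, $R_n(m)=O_p\{D_n/(nm)\}$.

*Part (d).* Take $\theta=1$ and $m=|S|$. Compare the two models with $g_0=0$ and $g_1=\pm\alpha b$, where $\alpha^2=a'D_n/(nm)$. For a small constant $a'>0$, (7.11) gives $\|g_1\|_1\le1$. It also bounds the conditional Kullback–Leibler divergence between the models:

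$$2\alpha^2n\,\mathbb P_n[\mathbb 1_1b^2]/\lambda_1\le1/2 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two estimands are $\pm\alpha$. Under one of the models, any estimator therefore errs by at least $\alpha$ with probability at least $1/4$. Its worst-case CMSE is at least $\alpha^2/4$. ∎
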